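# A Short Proof of the Limit Law of the Monotone Density MLE in $s$-Sample Biased Sampling Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan, Ling, Sit and Yam (2018) found the pointwise limit distribution of the maximum likelihood estimator $\hat g_n$ of a decreasing density $g_0$ on a bounded interval, based on $s$ biased samples with known weight functions $w_i$. We give a short proof of their theorem and of its process version. The main step is a deterministic inequality that bounds the errors of the linear functionals $\int w_i\hat g_n$ by a constant times the Kolmogorov distance between the pooled empirical distribution function and its mean. It needs no preliminary consistency result, no bound on $\hat g_n$ at the boundary and no matrix inversion. We assume that the sampling fractions have positive limits, that $g_0$ has a negative derivative at the interior point of interest, and that the weights are bounded away from zero, of bounded variation and continuous at that point. These conditions are weaker than the original ones.

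*MSC subject classifications:* Primary 62G20, 62E20; secondary 62G07.

*Keywords and phrases:* biased sampling, Chernoff distribution, Grenander estimator, Marshall's lemma, switch relation.

## 1. Introduction

### 1.1. Background and Problem Formulation

For a simple random sample, the maximum likelihood estimator (MLE) of a decreasing density was identified by Grenander (1956), and its cube-root limit law is due to Prakasa Rao (1969). When several samples are drawn, each with its own selection bias, the unconstrained MLE of the distribution function was analyzed by Vardi (1985) and Gill, Vardi and Wellner (1988). Chan, Ling, Sit and Yam (2018) combined the two settings, as follows.

Let $-\infty<a<b<\infty$, and let $\mathcal G$ be the set of left-continuous decreasing (that is, nonincreasing) probability densities on $(a,b]$. An unknown $g_0\in\mathcal G$ is sampled through known positive weight functions $w_1,\dots,w_s$. The observations $X_{ij}$, $1\le i\le s$, $1\le j\le n_i$, are independent, and $X_{ij}$ has distribution function $F_i$ with density
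$$
f_i=\frac{w_ig_0}{\int w_ig_0}.
$$
Integrals without limits are over $(a,b]$. With $n=\sum_i n_i$, the monotone MLE $\hat g_n$ is the maximizer over $\mathcal G$ of
$$
L_n(g)=\prod_{i=1}^s\frac{\prod_{j=1}^{n_i}g(X_{ij})}{\left(\int w_ig\right)^{n_i}}.
$$
Left continuity is only a convention: passing to the left-continuous version of a decreasing density cannot lower $L_n$.

Throughout, $W$ is a standard two-sided Brownian motion with $W(0)=0$, and $\mathbb Y=\arg\max_u\{W(u)-u^2\}$.

**Theorem 1.1.** *Fix $t_0\in(a,b)$. Suppose that $n_i/n\to\lambda_i>0$, that $g_0'(t_0)$ exists and is negative, and that each $w_i$ is bounded away from zero, of bounded variation and continuous at $t_0$. Then*
$$
n^{1/3}\left(\sum_{i=1}^s\frac{\lambda_iw_i(t_0)}{\int w_ig_0}\right)^{1/3}\left|\tfrac12 g_0'(t_0)g_0(t_0)\right|^{-1/3}\big(\hat g_n(t_0)-g_0(t_0)\big)\xrightarrow{\mathbb D}2\mathbb Y .
$$

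This contains Theorem 1.1 of Chan et al. (2018). They require in addition that $g_0$ and $|g_0'|$ be bounded above and away from zero on all of $(a,b)$, and that $w_i$ and $w_i\circ g_0^{-1}$ be Lipschitz. Their process-level result, Theorem 6.6, is likewise contained in Theorem 5.3 below.

### 1.2. Related Work

For $s=1$, El Barmi and Nelson (2002) reduced the problem to Grenander's by transforming the sample. For $s>1$, the difficulty is to control the $s$ random normalizing constants $\int w_i\hat g_n$. Most of the work in Chan et al. (2018) goes into showing that they converge at rate $n^{-1/2}$.

In a sequel, Chan et al. (2021) showed that $\hat g_n$ is asymptotically equivalent to the slope of the least concave majorant (LCM) of Vardi's estimator. We rely on the abstract of that article, which reports that the proof needs further results on both estimators, including an analytic tightness argument for an inverse process, because the usual geometric argument is unavailable.

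Westling and Carone (2020) gave general limit theorems for Grenander-type estimators computed in a data-dependent scale. There, sufficiently fast convergence of the scale is a hypothesis, whereas here it is the main thing to prove. For the model without a shape constraint, finite-sample bounds on the normalizing constants appear in Clémençon and Laforgue (2019).

### 1.3. An Overview of Our Approach

The proof has three steps.

First, Jensen's inequality shows that $\hat g_n$ is the ordinary Grenander estimator of the pooled sample, computed in the scale $\int_a^t\hat v_n$, where
$$
\hat v_n=\sum_{i=1}^s\frac{n_i}{n}\frac{w_i}{\int w_i\hat g_n}.
$$
This combines the transformation of El Barmi and Nelson with the mixture weight in Vardi's equations.

Second, we keep this random scale fixed and replace the pooled empirical distribution function by its mean. By the contraction property behind Marshall's (1970) lemma, this changes each ratio $r_i=\int w_i\hat g_n/\int w_ig_0$ by $O_p(n^{-1/2})$. On the other hand, the new ratios lie in an interval that is shorter, by a fixed factor, than the range of the old ones. The range must therefore be $O_p(n^{-1/2})$. The shrinking of a range under averaging is the classical Markov–Doeblin argument for stochastic matrices; see Seneta (1981). Its combination with Marshall's lemma is the main contribution of this article.

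Third, an error of order $n^{-1/2}$ in $\hat v_n$ is negligible at the cube-root scale. We finish with the switch relation of Groeneboom (1985) and the argmax theorem, along the standard lines surveyed by Durot and Lopuhaä (2018).

### 1.4. Organization

Section 2 fixes notation and states the classical tools. Sections 3, 4 and 5 carry out the three steps, and Section 6 compares the proof with the original one. No result of Chan et al. (2018, 2021) is used.

## 2. Notation and Assumptions

We label the hypotheses of Theorem 1.1. They are in force from now on.

**Assumptions 2.1.**

- (A) $\lambda_{ni}:=n_i/n\to\lambda_i>0$ for each $i$.
- (B) $g_0$ is differentiable at $t_0\in(a,b)$, and $g_0'(t_0)<0$.
- (C) Each $w_i$ satisfies $0<m\le w_i\le M<\infty$ and has total variation $\operatorname{TV}(w_i)\le T<\infty$ on $[a,b]$.
- (D) Each $w_i$ is continuous at $t_0$.

Note that (B) forces $g_0(t_0)>0$. Put $\kappa=M/m$, and for $g\in\mathcal G$ define
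$$
v_g=\sum_{i=1}^s\lambda_{ni}\frac{w_i}{\int w_ig}.
$$
Since $m\le\int w_ig\le M$, we have
$$
\kappa^{-1}\le \phi\le\kappa\quad\text{and}\quad \operatorname{TV}(\phi)\le T/m,\qquad\text{for }\phi=\frac{w_i}{\int w_ig}\text{ and for }\phi=v_g. \tag{2.1}
$$
Write $v_n=v_{g_0}$. Let $\mathbb F_{ni}$ be the empirical distribution function of the $i$th sample. The pooled empirical distribution function and its mean are
$$
\mathbb F_n=\sum_i\lambda_{ni}\mathbb F_{ni},\qquad \bar F_n(t)=\sum_i\lambda_{ni}F_i(t)=\int_a^t v_ng_0 .
$$
We use the same symbol for a distribution function and its measure. Kolmogorov's theorem, applied to each sample, gives
$$
\varepsilon_n:=\|\mathbb F_n-\bar F_n\|_\infty=O_p(n^{-1/2}). \tag{2.2}
$$

The symbol $\rightsquigarrow$ denotes weak convergence of processes in the uniform norm on every compact set. We use three textbook results, none of which involves biased sampling.

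**(R1)** *Grenander's characterization* (Grenander, 1956; van der Vaart, 1998, Section 24.4). Given $y_1,\dots,y_n\in(0,B]$, the unique maximizer of $\prod_j p(y_j)$ over left-continuous decreasing densities $p$ on $(0,B]$ is the left derivative of the LCM of their empirical distribution function.

**(R2)** *The local empirical process* (van der Vaart, 1998, Theorem 19.28, applied as in Example 19.29). Let $\mathbb H_N$ be the empirical distribution function of $N$ i.i.d. observations from $H$, whose density $h$ is continuous at $t_0$. If $\delta\to0$ and $N\delta\to\infty$, then, as processes in $u\in\mathbb R$,
$$
(N/\delta)^{1/2}\big\{(\mathbb H_N-H)(t_0+u\delta)-(\mathbb H_N-H)(t_0)\big\}\rightsquigarrow h(t_0)^{1/2}W(u).
$$

**(R3)** *The argmax theorem* (van der Vaart and Wellner, 1996, Theorem 3.2.2). Suppose that $Z_n\rightsquigarrow Z$ on $\mathbb R^d$ and that, almost surely, $Z$ is continuous and has a unique maximizer $U$. If $U_n$ maximizes $Z_n$ and $U_n=O_p(1)$, then $U_n\xrightarrow{\mathbb D}U$. We also recall that the maximizer defining $\mathbb Y$ is almost surely unique (Kim and Pollard, 1990, Lemma 2.6).

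Finally, we introduce the slope of an LCM in a given scale. Let $v$ be measurable, bounded and bounded below by a positive constant, and put $V(t)=\int_a^tv$. For a distribution function $H$ with $H(a)=0$ and $H(b)=1$, let $\widehat H$ be the LCM of $H\circ V^{-1}$ on $[0,V(b)]$. It is continuous and increases from $0$ to $1$. For $t\in(a,b]$, let $S_vH(t)$ be the left derivative of $\widehat H$ at $V(t)$. Then $S_vH$ is nonnegative, decreasing and left-continuous, and
$$
\int_a^t v\,S_vH=\widehat H(V(t)),\qquad \int v\,S_vH=1. \tag{2.3}
$$

The next lemma collects three well-known properties of the LCM: the switch relation (in the form given by Balabdaoui et al., 2011), Marshall's contraction property, and preservation of order.

**Lemma 2.2.** *Let $v$ be as above, and let $H,K$ be distribution functions as above.*

*(i) For $t\in(a,b]$ and $c\in\mathbb R$, we have $S_vH(t)<c$ if and only if the largest maximizer of $H-cV$ on $[a,b]$ is less than $t$.*

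*(ii) For every $t$, $\ \left|\int_a^t v\,(S_vH-S_vK)\right|\le\|H-K\|_\infty$.*

*(iii) If $H$ has a density $h$ with $c_1g_0\le h/v\le c_2g_0$ for constants $0\le c_1\le c_2$, then $c_1g_0\le S_vH\le c_2g_0$.*

*Proof.* (i) The function $\psi(y)=H(V^{-1}(y))-cy$ is upper semicontinuous, so it has a largest maximizer $\tau$. Its LCM is $\widehat H(y)-cy$, which is at most $\psi(\tau)$. For $y'>\tau$, the maximum of $\psi$ on $[y',V(b)]$ is below $\psi(\tau)$, so some line of negative slope through $(y',\psi(\tau))$ majorizes $\psi$. Hence $\tau$ is also the largest maximizer of the LCM. The left derivative of the LCM is therefore negative exactly at the points to the right of $\tau$.

(ii) The concave function $\widehat K+\|H-K\|_\infty$ majorizes $H\circ V^{-1}$, and hence $\widehat H$. Exchange $H$ and $K$, and use (2.3).

(iii) Fix $t$. For $c=c_1g_0(t)$, the function $H-cV$ is nondecreasing on $[a,t]$, so $S_vH(t)\ge c$ by (i). For $c>c_2g_0(t)$, left continuity of $g_0$ makes $H-cV$ strictly decreasing on $[t',b]$ for some $t'<t$, so $S_vH(t)<c$. ∎

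## 3. Existence, Uniqueness and Characterization of the Monotone MLE

**Proposition 3.1.** *Under (C), for any observations in $(a,b]$, the monotone MLE exists and is unique. It satisfies*
$$
\hat g_n=S_{\hat v_n}\mathbb F_n,\qquad\text{where }\hat v_n=v_{\hat g_n}. \tag{3.1}
$$

*Proof.* The formula for $L_n(g)$ is unchanged when $g$ is multiplied by a positive constant, so we may apply it to unnormalized functions. Take $g\in\mathcal G$ with $L_n(g)>0$, and let $h=S_{v_g}\mathbb F_n$. By Jensen's inequality and (2.3),
$$
\sum_i\lambda_{ni}\log\frac{\int w_ih}{\int w_ig}\le\log\int v_gh=0 .
$$
Consequently
$$
\frac{L_n(h)}{L_n(g)}\ge\prod_{i,j}\frac{h(X_{ij})}{g(X_{ij})}. \tag{3.2}
$$
Let $V(t)=\int_a^tv_g$. Since $\int v_gg=1$, the function $g\circ V^{-1}$ is a decreasing density on $(0,V(b)]$. By construction, $h\circ V^{-1}$ is the Grenander estimator of the points $V(X_{ij})$. By (R1), the right side of (3.2) exceeds $1$ unless $g=h$. Thus every maximizer satisfies (3.1).

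The same comparison shows that it suffices to maximize over those members of $\mathcal G$ that are step functions with jumps only at observations. They form a compact finite-dimensional set on which $L_n$ is continuous, so a maximizer exists.

If $g$ and $\tilde g$ are distinct maximizers, they are not proportional, and the Cauchy–Schwarz inequality gives $\int w_i\sqrt{g\tilde g}<(\int w_ig\int w_i\tilde g)^{1/2}$. Then $L_n(\sqrt{g\tilde g})>\{L_n(g)L_n(\tilde g)\}^{1/2}$, a contradiction. ∎

The last paragraph is the concavity in $\log g$ used by Chan et al. (2018); see also Davidov and Iliopoulos (2009).

## 4. Rate of Convergence of the Linear Functionals $\int w_i\hat g_n$

**Proposition 4.1.** *Under (C), put $C=4s\kappa^5T/m$. For every $g_0\in\mathcal G$, all sample sizes and any observations in $(a,b]$,*
$$
\max_{1\le i\le s}\left|\frac{\int w_i\hat g_n}{\int w_ig_0}-1\right|\le C\varepsilon_n,\qquad \|\hat v_n-v_n\|_\infty\le\kappa C\varepsilon_n .
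$$
*In particular, both quantities are $O_p(n^{-1/2})$.*

*Proof.* Introduce the extra weight $w_0\equiv1$, and set
$$
r_i=\frac{\int w_i\hat g_n}{\int w_ig_0}\quad(0\le i\le s),\qquad r^-=\min_{0\le i\le s}r_i,\qquad r^+=\max_{0\le i\le s}r_i .
$$
Since $r_0=1$, the first claim follows if $r^+-r^-\le C\varepsilon_n$. We compare $\hat g_n=S_{\hat v_n}\mathbb F_n$ and the $r_i$ with
$$
g_*=S_{\hat v_n}\bar F_n,\qquad r_i^*=\frac{\int w_ig_*}{\int w_ig_0}\quad(0\le i\le s).
$$
Lemma 2.2 is deterministic, so it applies with $v=\hat v_n$.

*(i) Each $r_i^*$ is close to $r_i$.* Let $E(t)=\int_a^t\hat v_n(\hat g_n-g_*)$. By (2.3) and Lemma 2.2(ii), $E(a)=E(b)=0$ and $\|E\|_\infty\le\varepsilon_n$. By (2.1), the function $\phi_i=w_i/(\hat v_n\int w_ig_0)$ has total variation at most $(\kappa+\kappa^3)T/m\le C_0:=2\kappa^3T/m$. Integration by parts gives
$$
|r_i-r_i^*|=\left|\int\phi_i\,dE\right|=\left|\int E\,d\phi_i\right|\le C_0\varepsilon_n,\qquad 0\le i\le s. \tag{4.1}
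$$

*(ii) The $r_i^*$ have a shorter range than the $r_i$.* From the definitions of $v_n$ and $\hat v_n$,
$$
\frac{v_n}{\hat v_n}=\sum_{i=1}^sp_ir_i,\qquad\text{where }\ p_i=\frac{\lambda_{ni}w_i}{\hat v_n\int w_i\hat g_n}\ge0,\quad \sum_{i=1}^sp_i\equiv1. \tag{4.2}
$$
Choose $k$ with $\lambda_{nk}\ge1/s$. By (2.1), $p_k\ge\eta:=1/(s\kappa^2)$ everywhere. Therefore
$$
\rho^-\le \frac{v_n}{\hat v_n}\le\rho^+,\qquad\text{where }\rho^\pm=\eta r_k+(1-\eta)r^\pm .
$$
Since $\bar F_n$ has density $v_ng_0$, Lemma 2.2(iii) yields
$$
\rho^-g_0\le g_*\le\rho^+g_0. \tag{4.3}
$$
Hence $r_0^*,\dots,r_s^*$ all lie in $[\rho^-,\rho^+]$, an interval of length $(1-\eta)(r^+-r^-)$.

Combining (i) and (ii) gives
$$
r^+-r^-\le(1-\eta)(r^+-r^-)+2C_0\varepsilon_n,
$$
that is, $r^+-r^-\le2C_0\varepsilon_n/\eta=C\varepsilon_n$. By (4.2), it follows that $|v_n/\hat v_n-1|\le C\varepsilon_n$, which gives the second claim because $\hat v_n\le\kappa$. The rates follow from (2.2). ∎

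## 5. Asymptotic Distribution of the Monotone MLE

### 5.1. The Localized Processes

Put $\delta_n=n^{-1/3}$ and
$$
\nu=\sum_{i=1}^s\frac{\lambda_iw_i(t_0)}{\int w_ig_0},\qquad \sigma=\left(\frac{g_0(t_0)}{\nu}\right)^{1/2},\qquad \beta=\frac{|g_0'(t_0)|}{2}.
$$
For a function $H$ on $[a,b]$ and $u\in J_n:=\{u:t_0+u\delta_n\in[a,b]\}$, write
$$
\Delta_nH(u)=n^{2/3}\{H(t_0+u\delta_n)-H(t_0)\}.
$$
For statements about weak convergence, $\Delta_nH$ is extended to $\mathbb R$ by its values at the endpoints of $J_n$.

**Lemma 5.1.** *The process $B_n=\Delta_n(\mathbb F_n-\bar F_n)$ satisfies*
$$
B_n\rightsquigarrow\nu\sigma W\qquad\text{and}\qquad \sup_{u\in J_n,\ |u|\ge1}\frac{|B_n(u)|}{|u|}=O_p(1).
$$

*Proof.* The process $B_n$ is the sum of the independent processes $\lambda_{ni}\Delta_n(\mathbb F_{ni}-F_i)$. Since $\lambda_{ni}n^{2/3}=\lambda_{ni}^{1/2}(n_i/\delta_n)^{1/2}$, (R2) shows that they converge to independent Brownian motions with variance parameters $\lambda_if_i(t_0)$. These parameters add up to $\nu g_0(t_0)=\nu^2\sigma^2$, which proves the first claim.

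For the second claim, it suffices to treat one sample and, by symmetry, $u\ge1$. Let $A_u=(t_0,t_0+u\delta_n]$ and $Q(u)=\mathbb F_{ni}(A_u)/F_i(A_u)$. Given the observations outside $A_u$, those inside are i.i.d. from $F_i$ conditioned on $A_u$. Hence $Q$ is a reverse martingale with mean one, a classical fact (Shorack and Wellner, 1986). Doob's inequality and $f_i(t_0)>0$ give
$$
\mathbb E\sup_{u\in J_n,\ u\ge1}(Q(u)-1)^2\le4\operatorname{Var}Q(1)\le\frac{4}{n_iF_i(A_1)}=O(n^{-2/3}).
$$
Since $F_i$ is bounded and differentiable at $t_0$, there is a constant $C_1$ with $F_i(A_u)\le C_1u\delta_n$ for all $u>0$. Therefore, uniformly over $u\ge 1$ in $J_n$,
$$
\frac{|\Delta_n(\mathbb F_{ni}-F_i)(u)|}{u}\le C_1n^{1/3}|Q(u)-1|=O_p(1).\qquad∎
$$

Let $V_n(t)=\int_a^tv_n$ and $\hat V_n(t)=\int_a^t\hat v_n$. For $x\in\mathbb R$, define
$$
Z_n^x=\Delta_n\big(\mathbb F_n-(g_0(t_0)+x\delta_n)\hat V_n\big),\qquad Z^x(u)=\nu\{\sigma W(u)-\beta u^2-xu\}.
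$$
Let $U_n(x)$ be the largest maximizer of $Z_n^x$ on $J_n$. The substitution $u=(\sigma/\beta)^{2/3}y-x/(2\beta)$, with Brownian scaling and stationarity of increments, shows that $Z^x$ has an almost surely unique maximizer $U(x)$, and that
$$
U(x)\overset{\mathbb D}{=}(\sigma/\beta)^{2/3}\,\mathbb Y-\frac{x}{2\beta}. \tag{5.1}
$$

**Lemma 5.2.** *For any $x_1,\dots,x_d\in\mathbb R$,*
$$
(U_n(x_1),\dots,U_n(x_d))\xrightarrow{\mathbb D}(U(x_1),\dots,U(x_d)).
$$

*Proof.* Fix $x$ and let $c_n=g_0(t_0)+x\delta_n$. On $J_n$ we have $Z_n^x=B_n+D_n+R_n$, where $R_n=c_n\Delta_n(V_n-\hat V_n)$ and
$$
D_n(u)=\Delta_n(\bar F_n-c_nV_n)(u)=\int_0^uv_n(t_0+y\delta_n)\left\{\frac{g_0(t_0+y\delta_n)-g_0(t_0)}{\delta_n}-x\right\}dy .
$$
By Proposition 4.1,
$$
\sup_{u\ne0}\frac{|R_n(u)|}{|u|}\le|c_n|\,n^{1/3}\|\hat v_n-v_n\|_\infty=O_p(n^{-1/6}). \tag{5.2}
$$
By (A), (B) and (D), $D_n(u)\to-\nu(\beta u^2+xu)$ uniformly on compact sets. Since $B_n$ does not depend on $x$, Lemma 5.1 now gives
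$$
\sum_{k=1}^dZ_n^{x_k}(u_k)\rightsquigarrow\sum_{k=1}^dZ^{x_k}(u_k)
$$
as processes on $\mathbb R^d$. By (R3), it remains to show that $U_n(x)=O_p(1)$.

There is $\gamma>0$ such that $|g_0(t)-g_0(t_0)|\ge\gamma|t-t_0|$ on $(a,b]$. This holds near $t_0$ by (B), and extends to the whole bounded interval by monotonicity, after decreasing $\gamma$. Together with (2.1), it gives $D_n(u)\le-\gamma u^2/(2\kappa)+\kappa|xu|$ on $J_n$. By Lemma 5.1 and (5.2), there are $\xi_n=O_p(1)$ such that
$$
Z_n^x(u)\le\xi_n|u|-\frac{\gamma u^2}{2\kappa}\qquad\text{for all }u\in J_n\text{ with }|u|\ge1 .
$$
As $Z_n^x(U_n(x))\ge Z_n^x(0)=0$, we conclude that $|U_n(x)|\le\max\{1,2\kappa\xi_n/\gamma\}$. ∎

### 5.2. Main Theorem

Let
$$
\mathbb X_n(t)=n^{1/3}\{\hat g_n(t_0+t\delta_n)-g_0(t_0)\},
$$
with $\mathbb X_n(t)=0$ if $t_0+t\delta_n\notin(a,b]$. Let $g_{\sigma,\beta}$ be the left derivative of the LCM of $\sigma W(u)-\beta u^2$ on $\mathbb R$. The constants $\sigma$ and $\beta$ equal $a^*$ and $b^*$ of Chan et al. (2018).

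**Theorem 5.3.** *Under Assumptions 2.1, the finite-dimensional distributions of $\mathbb X_n$ converge to those of $g_{\sigma,\beta}$. Moreover, $\mathbb X_n\xrightarrow{\mathbb D}g_{\sigma,\beta}$ in $L^2_{\mathrm{loc}}(\mathbb R)$.*

*Proof.* For fixed $t$ and large $n$, (3.1) and Lemma 2.2(i) give the first of the equivalences
$$
\mathbb X_n(t)<x\iff U_n(x)<t,\qquad\qquad g_{\sigma,\beta}(t)<x\iff U(x)<t. \tag{5.3}
$$
The second holds almost surely, because the proof of Lemma 2.2(i) also applies on $\mathbb R$ when $Z^x(u)/|u|\to-\infty$ as $|u|\to\infty$.

Fix $t_1,\dots,t_d$. By (5.1), only countably many $x$ satisfy $\mathbb P(U(x)=t_k)>0$ for some $k$. For $x_1,\dots,x_d$ outside this countable set, Lemma 5.2 and (5.3) give
$$
\mathbb P\big(\mathbb X_n(t_k)<x_k\text{ for all }k\big)\to\mathbb P\big(g_{\sigma,\beta}(t_k)<x_k\text{ for all }k\big).
$$
This proves finite-dimensional convergence.

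The second claim follows by monotonicity, as is well known (cf. Huang and Zhang, 1994). Partition $[-K,K]$ into cells of length $\theta$. For a decreasing function $\phi$, let $\phi^\theta$ be the step function that takes on each cell the value of $\phi$ at its right endpoint. Then
$$
\int_{-K}^K(\phi-\phi^\theta)^2\le\theta\,\{\phi(-K)-\phi(K)\}^2 .
$$
By the first claim, $\mathbb X_n^\theta\xrightarrow{\mathbb D}g_{\sigma,\beta}^\theta$ in $L^2[-K,K]$ for each $\theta$, and $\mathbb X_n(-K)-\mathbb X_n(K)=O_p(1)$. Letting $n\to\infty$ and then $\theta\to0$ gives convergence in distribution in $L^2[-K,K]$ for every $K$. ∎

*Proof of Theorem 1.1.* By (5.3) and (5.1), for every $x$,
$$
\mathbb P(g_{\sigma,\beta}(0)<x)=\mathbb P(U(x)<0)=\mathbb P\big(2(\sigma^2\beta)^{1/3}\mathbb Y<x\big).
$$
Theorem 5.3 therefore gives $\mathbb X_n(0)\xrightarrow{\mathbb D}2(\sigma^2\beta)^{1/3}\mathbb Y$. Since $\sigma^2\beta=\left|\tfrac12g_0'(t_0)g_0(t_0)\right|/\nu$, this is the assertion. ∎

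## 6. Discussion

### 6.1. Comparison with Chan et al. (2018)

We owe to that paper the strategy of first proving the $\sqrt n$-rate for $\int w_i\hat g_n$. The execution differs in three places.

1. **Characterization.** Their cumulative sum diagram (their Proposition 3.2) has abscissae built from all $n$ fitted values. In (3.1), the diagram depends on the estimator only through $s$ numbers, each known in advance to lie in $[m,M]$.

2. **The $\sqrt n$-rate.** They reach their Proposition 5.8 through Hellinger consistency, estimates for order statistics, tightness of $\hat g_n(a+)$, preliminary $n^{-1/4}$ rates, score equations with test functions built from $g_0^{-1}$, a Donsker preservation theorem and a rank computation. Our Proposition 4.1 replaces this whole chain. It uses order comparisons in place of a linearization, which is why no preliminary consistency is needed.

3. **Localization.** They prove a local rate for $\hat g_n$, locate its jumps near $t_0$, and establish two asymptotic equivalences (their results 5.11–5.15, 6.1 and 6.2). Here the estimated weights contribute only the remainder (5.2), and tightness follows from Doob's inequality.

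Unlike a route through the equivalence theorem of Chan et al. (2021), the argument needs neither a second estimator nor the large-sample theory of Vardi's estimator.

### 6.2. Concluding Remarks

The proof of Proposition 4.1 also controls other linear functionals. By (4.3), $|g_*-g_0|\le C\varepsilon_ng_0$. Integrating by parts as in (4.1), we obtain under (C) alone, for every $w$ of bounded variation,
$$
\left|\int w\,(\hat g_n-g_0)\right|\le\big\{\kappa\operatorname{TV}(w)+(\kappa^2T/m+C)\|w\|_\infty\big\}\,\varepsilon_n .
$$
This gives a uniform $\sqrt n$-rate of the kind anticipated in Section 7.1 of Chan et al. (2018). Taking $w$ to be the indicator of $(a,t]$ yields an $s$-sample analogue of Marshall's inequality.

The positive lower bound on the weights, which Chan et al. also assume, is what provides the contraction factor $1-\eta$. Weights that vanish on part of the support are not covered by our argument.
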